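\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
{\theorembodyfont{\rmfamily}\newtheorem{example}{Example}[section]}
\numberwithin{equation}{section}
\newcommand{\maxent}{\textsc{MaxEnt}}
\newcommand{\maxgent}{\textsc{MaxGEnt}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{How Many Balls?\\ Concentration of the Total Count\\ with at Most Two Sum Constraints per Bin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum generalized entropy, {\maxgent}, infers a vector of counts whose total is unknown. We ask how well the constraints determine this total. We take $k$ integer interval constraints on sums of counts, to be satisfied exactly, with each bin in at most two of the sums. Matrices with bounded row and column sums and any zero pattern are of this kind. Over all admissible allocations, the relative variance of the total is $O(1/R)$, where $R$ is the mean number of balls outside the bin that is fullest on average. If the {\maxgent} vector has sum $s^*$, then beyond a margin of $14\sqrt{ks^*}$ around $s^*$ the total obeys the Chernoff bound for an average of eight Poisson variables. This holds on the whole upper tail, and on the lower tail over a range proportional to the mass of the vector outside its largest element. The bounds do not depend on the number of bins. The constant eight and the order of the margin are best possible. With three constraints per bin, concentration can fail even when $s^*$ is exponential in $k$.
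\end{abstract}

\noindent\textbf{Keywords:} maximum generalized entropy, unknown total, concentration, exact constraints, degree constraints

\tableofcontents

\section{Introduction}\label{sec:intro}

One justification of the maximum entropy method, {\maxent}, is a count. Place $n$ balls one at a time in $m$ labelled bins, and keep the allocations that obey some linear constraints. For large $n$, nearly all of them have frequencies close to the maximum entropy vector \cite{Jay,OG}. Oikonomou \cite{O16} dropped the assumption that $n$ is known. Allocations of all lengths are then counted together, and under scaling of the data they concentrate around the maximizer $x^*$ of the \emph{generalized entropy}
\[
 G(x)=|x|\ln|x|-\sum_i x_i\ln x_i,\qquad |x|\triangleq\sum_i x_i .
\]
This method, {\maxgent}, produces something that {\maxent} does not: an estimate $s^*=|x^*|$ of the number of balls.

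We ask how good this estimate is. \emph{When do most of the allocations that satisfy the constraints exactly have nearly the same length, and when is that length $s^*$?} We answer both questions for constraints on sums of counts in which each bin takes part at most twice, and show that both answers fail if a bin may take part three times.

The tools are developed in \S\ref{sec:poisson} and \S\ref{sec:relaxed}. Theorem \ref{th:var} bounds the variance of the length in a problem of any size. Theorem \ref{th:tail} bounds its deviations from $s^*$, and Theorem \ref{th:scale} gives the resulting concentration threshold. The examples of \S\ref{sec:ex} show in what sense these bounds are optimal. Theorem \ref{th:three} treats three constraints per bin.

\begin{example}\label{ex:first}
The opening example of \cite{O16} has red, green, and blue bins with $\nu_r+\nu_g=4$ and $\nu_g+\nu_b\le6$. Grouped by length, its 2471 admissible sequences are
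\[
\begin{array}{l|ccccccc}
\text{length}&4&5&6&7&8&9&10\\ \hline
\text{sequences}&16&80&240&525&770&630&210
\end{array}
\]
and $s^*\approx8.61$. The green bin lies in two constraints and the others in one. Our aim is to control tables like this one uniformly, however many bins there are and however small their individual counts may be.
\end{example}

A \emph{problem} consists of sets of bins $S_1,\dots,S_k$ covering $\{1,\dots,m\}$ and integers $0\le a_v\le b_v$. It defines the polytope
\begin{equation}\label{eq:C}
 \C\triangleq\{x\ge0 : a_v\le d_v(x)\le b_v,\ 1\le v\le k\},\qquad d_v(x)\triangleq\sum_{i\in S_v}x_i .
\end{equation}
The integral vectors $\nu\in\C$ are called \emph{admissible}, as are the sequences of bin labels having these counts. We always assume that an admissible vector exists. As in \cite{O16} we delete the bins that are 0 throughout $\C$, and we assume that $m\ge2$ bins remain. The maximizer $x^*$ of $G$ on $\C$ is unique \cite[Proposition 2.3]{O16}.

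The \emph{overlap} of a problem is the largest number of sets $S_v$ containing one bin. \textbf{Except in \S\ref{sec:three}, the overlap is at most two.} The constraints are then the vertices of a multigraph, not necessarily bipartite, and the bins are its edges and half-edges.

A count vector has $\#\nu=|\nu|!/\nu!$ realizations, where $\nu!=\prod_i\nu_i!$. We write $\PP$, $\E$, $\Var$ for fractions, averages, and variances over all admissible sequences, so that $\PP(\nu)\propto\#\nu$. The results involve the following quantities.
\begin{center}
\begin{tabular}{|ll|}\hline
$N=|\nu|$ & the number of balls\\
$R=\E N-\max_i\E\nu_i$ & mean number of balls outside the fullest bin\\
$\gamma=1-\max_i x_i^*/s^*$ & share of $x^*$ outside its largest element\\
$\vartheta$ & relative tolerance on the number of balls\\
$\varepsilon$ & fraction of sequences allowed to deviate\\ \hline
\end{tabular}
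\end{center}
Our answer to the question above is

\begin{quote}
\emph{TC}: Let the overlap be at most two. If $R>0$, then $\Var N\le6(\E N+1)^2/R$. If $0<\vartheta\le\gamma/20$, $0<\varepsilon<1$, and
\[
 s^*\ \ge\ \frac1{\vartheta^2}\Bigl(14\sqrt k+\tfrac12\sqrt{(1+\vartheta)\ln(2/\varepsilon)}\Bigr)^2,
\]
then at most a fraction $\varepsilon$ of the admissible sequences have $|N-s^*|\ge\vartheta s^*$.
\end{quote}

\subsubsection*{Significance}

Overlap two includes the inference of a matrix, such as a traffic matrix, from bounds on its row and column sums \cite{O11}, with an arbitrary set of forbidden entries. Unless one entry dominates, \emph{TC} says that {\maxgent} gets the total right once the number of balls \emph{per constraint} is large. Most bins may still be empty. The conclusion cannot be obtained by first proving that the count vector concentrates around $x^*$, since at these sizes every admissible vector may be far from $x^*$ (Example \ref{ex:vector}).

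\subsubsection*{Related work}

The closest work is \cite{O16}, continued for relative entropy in \cite{O24}. It allows arbitrary real coefficients, and in that respect is more general than ours. Its theorems imply concentration of the total when a fixed problem is scaled, but they need a tolerance on the constraints and $x_i^*>1$ for every $i$, and their thresholds grow with $m$. The neighbourhood of $x^*$ in \cite[(5.1)]{O16} has radius $|n-s^*|+\vartheta\min(n,s^*)$, so it measures error in direction and discounts error in the total. Bounds independent of $m$ appear in \cite[\S4]{OG}, for known $n$ and essentially for equality constraints, again with tolerances. In the work on matrices with prescribed margins \cite{Bar,LM}, the margins fix the total.

The size of a random matching is studied in \cite{HL,Kah}. More recently, \cite{Sch} proved ultra-log-concavity of the size for the intersection of two matroids, and showed that it fails for three. Ultra-log-concavity bounds fluctuations by those of a Poisson variable. That is not enough here: the factor $|\nu|!$ in $\#\nu$ turns Poisson weights into geometric ones, which are not concentrated at all. Proposition \ref{prop:curv} and Lemma \ref{le:T} supply the strict improvement that is needed.

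We borrow three ideas. The proof of Lemma \ref{le:sens} adapts the recursive coupling of Chen and Gu \cite[Algorithm 1]{CG}. Passing between Poisson weights and sequences by a Gamma integral is classical; see \cite{FGT}. Identity (\ref{eq:stein}) is a weighted form of the Poisson identity in \cite{Che}.

\section{Poisson weights and their mean total}\label{sec:poisson}

In \S\ref{sec:gamma} we write $\PP$ as a mixture of conditioned Poisson laws. We then study how the mean total of these laws depends on the data, in \S\ref{sec:sens}, and on the Poisson parameter, in \S\ref{sec:curv}. Proofs not given in the text are in the Appendix.

\subsection{A mixture representation}\label{sec:gamma}

For $t>0$ let $Z(t)\triangleq\sum_\nu t^{|\nu|}/\nu!$, summed over admissible $\nu$. Let $\PP_t$ be the law proportional to the terms of this sum, and put
\[
 \mu(t)\triangleq\E_tN,\qquad \rho(t)\triangleq\mu(t)/t=Z'(t)/Z(t).
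\]
Given $\nu$ drawn from $\PP$, let $\tau$ have the Gamma density $g_N$, where $g_n(t)\triangleq e^{-t}t^n/n!$. The joint weight of $(\nu,\tau=t)$ is proportional to $e^{-t}t^{|\nu|}/\nu!$. So given $\tau=t$ the law of $\nu$ is $\PP_t$, and the density $f$ of $\tau$ satisfies
\begin{equation}\label{eq:f}
 f(t)=\sum_n\PP(N=n)\,g_n(t)\ \propto\ e^{-t}Z(t),\qquad f'=(\rho-1)f .
\end{equation}
Also
\begin{equation}\label{eq:mom}
 \E\tau=\E N+1,\qquad \Var\tau=\Var N+\E N+1 .
\end{equation}

\subsection{Sensitivity to the data}\label{sec:sens}

Keep the sets $S_v$ fixed, and let $I=([a_v,b_v])_v$ range over families of integer intervals, now allowing negative endpoints. Call $I$ \emph{feasible} if it admits a count vector, and write $Z_I,\mu_I$ for the corresponding functions.

\begin{lemma}\label{le:sens}
For feasible families $I,I'$ and any $t>0$,
\[
 \mu_{I'}(t)-\mu_I(t)\ \le\ \sum_v\max(a_v'-a_v,\ b_v'-b_v,\ 0).
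\]
\end{lemma}

Thus lowering endpoints cannot raise the mean total, and translating the intervals by $\xi\in\mathbb Z^k$ changes it by at most $\|\xi\|_1$.

\subsection{Monotonicity and curvature}\label{sec:curv}

Put $\chi_i(t)\triangleq\E_t\nu_i/t$, so that $\rho=\sum_i\chi_i$, and write $z_+=\max(z,0)$.

\begin{proposition}\label{prop:curv}
Each $\chi_i$ is non-increasing, and
\[
 -2t\rho'(t)\ \ge\ \sum_i\chi_i(t)\bigl(1-\chi_i(t)\bigr)_+ .
\]
In particular, $f$ is log-concave.
\end{proposition}

\section{The relaxed total}\label{sec:relaxed}

We now relate $\mu(t)$ to a continuous problem. Let $\D(z\|s)\triangleq z\ln(z/s)-z+s$ be the I-divergence of two numbers. Let $x(t)$ minimize the strictly convex function $\sum_i\D(x_i\|t)$ on $\C$, and put $T(t)\triangleq|x(t)|$. The identity
\[
 \sum_i\D(x_i\|t)=(m-1)t-G(x)+\D\bigl(|x|\,\big\|\,t\bigr)
\]
shows that $x(s^*)=x^*$, which is \cite[Proposition 2.4]{O16}. In particular $T(s^*)=s^*$.

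Since $\C$ contains a positive vector and $\D(\cdot\|t)$ has slope $-\infty$ at 0, we have $x(t)>0$. The Lagrange conditions give numbers $y_v>0$ such that
\begin{equation}\label{eq:kkt}
\begin{gathered}
 x_i(t)=t\prod_{v:\,i\in S_v}y_v,\\
 y_v<1\ \Rightarrow\ d_v(x(t))=b_v,\qquad y_v>1\ \Rightarrow\ d_v(x(t))=a_v .
\end{gathered}
\end{equation}

\subsection{Dependence on the prior}

The constant 8 in Theorem \ref{th:tail} comes from the exponent $1/9$ in the next lemma.

\begin{lemma}\label{le:T}
$T$ is non-decreasing, and $T(t)\,t^{-1/9}$ is non-increasing for $t\ge s^*e^{-\gamma/2}$. Moreover, $|x|\le2s^*$ for all $x\in\C$.
\end{lemma}

\subsection{Comparison with the mean total}

\begin{proposition}\label{prop:mean}
For every $t>0$, \quad $|\mu(t)-T(t)|\ \le\ 7\sqrt{kT(t)}+3k$.
\end{proposition}

One would usually prove such a statement by bounding from below the chance that independent counts with means $x_i(t)$ satisfy the constraints. Our proof needs no such bound. It translates the intervals at random, in such a way that the counts behave nearly like independent ones, and then undoes the translation with Lemma \ref{le:sens}.

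\section{Concentration around the mean}\label{sec:var}

Here we show that the total is concentrated whenever $R$ is large, with no condition relating $k$, $m$, and $s^*$. Assume $R>0$, and write $\bar\tau=\E\tau$, $\sigma^2=\Var\tau$. We use two known facts about a log-concave density $f$ on $[0,\infty)$ with mean $\bar\tau$ and variance $\sigma^2$:
\begin{equation}\label{eq:lc}
 \max f\le1/\sigma\quad\text{\cite[Lemma 5.5]{LV}},\qquad \sigma\le\bar\tau\quad\text{\cite{KPB}}.
\end{equation}

Since $R>0$, at least two of the functions $\chi_i$ are positive. If $Z(0)=0$, then $\rho(0+)=\infty$. Otherwise $Z(0)=1$ and each $\chi_i(0+)$ is 0 or 1, so monotonicity gives $\rho(0+)\ge2$. As $Z$ is a polynomial, $\rho(t)\to0$ when $t\to\infty$. Hence $\rho(\hat t)=1$ for some $\hat t>0$. Let $\hat\gamma\triangleq1-\max_i\chi_i(\hat t)$.

All the $\chi_i$ are non-increasing, so
\[
 r(t)\triangleq|\rho(t)-1|=\sum_i|\chi_i(t)-\chi_i(\hat t)| .
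\]
The function $u(1-u)_+$ is 1-Lipschitz on $[0,\infty)$, and $\sum_i\chi_i(\hat t)(1-\chi_i(\hat t))\ge\hat\gamma$. With $z=|\ln(t/\hat t)|$, Proposition \ref{prop:curv} therefore gives $dr/dz\ge(\hat\gamma-r)/2$ on either side of $\hat t$. Integrating,
\begin{equation}\label{eq:r}
 r(t)\ \ge\ \hat\gamma(1-e^{-z/2})\ \ge\ \frac{\hat\gamma}2(1-e^{-z})\ =\ \frac{\hat\gamma\,|t-\hat t|}{2\max(t,\hat t)} .
\end{equation}

Let $F(t)=(t-\hat t)\max(t,\hat t)$. Its derivative is $\hat t$ below $\hat t$ and $2t-\hat t$ above. Since $f$ is non-decreasing on $[0,\hat t]$, we have $\E[\tau\mid\tau<\hat t]\ge\hat t/2$, and so $\hat t\le\E F'(\tau)\le2\bar\tau$. By (\ref{eq:r}), (\ref{eq:f}), and an integration by parts in which $F(0)\le0$,
\begin{equation}\label{eq:sig}
 \frac{\hat\gamma}2\sigma^2\ \le\ \frac{\hat\gamma}2\E(\tau-\hat t)^2\ \le\ -\int_0^\infty Ff'\,dt\ \le\ \E F'(\tau)\ \le\ 2\bar\tau .
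\end{equation}

It remains to replace $\hat\gamma$ by $R$. If $i$ maximizes $\chi_i(\hat t)$, then $\sum_{j\ne i}\chi_j(t)\le\hat\gamma+(\rho(t)-1)_+$ for all $t$. Since $\E\nu_j=\E[\tau\chi_j(\tau)]$,
\[
 R\ \le\ \hat\gamma\bar\tau+\int_0^{\hat t}tf'(t)\,dt\ \le\ \hat\gamma\bar\tau+\hat tf(\hat t)\ \le\ \frac{4\bar\tau^2}{\sigma^2}+\frac{2\bar\tau}\sigma\ \le\ \frac{6\bar\tau^2}{\sigma^2},
\]
by (\ref{eq:sig}) and (\ref{eq:lc}). Together with (\ref{eq:mom}) this proves our first result.

\begin{theorem}\label{th:var}
In any problem with overlap at most two and $R>0$,
\[
 \Var N\ \le\ \frac{6\,(\E N+1)^2}{R}.
\]
\end{theorem}

For instance, if no bin holds more than half of the balls on average, the standard deviation of $N$ is $O(\sqrt{\E N})$ for $\E N\ge1$. Some condition on $R$ is necessary. Under the constraints $\nu_1\le b$, $\nu_2=R$, with $R$ fixed and $b\to\infty$, the distribution function of $N/b$ tends to $u^{R+1}$ on $[0,1]$.

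\section{Concentration around the {\maxgent} sum}\label{sec:tail}

Theorem \ref{th:var} does not say where the total concentrates. We locate it in \S\ref{sec:far}, derive the threshold in \S\ref{sec:scale}, and examine optimality in \S\ref{sec:ex}.

\subsection{Sequences that are too long or too short}\label{sec:far}

The next lemma converts information on $\tau$ into information on $N$.

\begin{lemma}\label{le:transfer}
Let $n\ge1$ be an integer and $t>0$.
\begin{enumerate}
\item If $t\ge n$ and $\mu(t)\le n-\sqrt n$, then $\PP(N\ge n)\le f(t)/g_n(t)$.
\item If $t\le n$ and $\mu(t)\ge n+\sqrt n+1$, then $\PP(N\le n)\le f(t)/g_n(t)$.
\end{enumerate}
\end{lemma}

Given positive integers $n,s$, we will apply it with
\[
 t=n^9/s^8,\qquad M(u)\triangleq s^{8/9}u^{1/9},\qquad\text{so that}\quad M(s)=s,\quad M(t)=n .
\]
Put $\pi_j=g_j(j)$. Then $\pi_{j+1}/\pi_j=(1+1/j)^j/e$ lies between $j/(j+1)$ and 1. By (\ref{eq:f}), $f(s)\le\max_jg_j(s)=\pi_s$ and $f(t)=f(s)\exp\bigl(s-t+\int_s^t\mu(u)\,du/u\bigr)$. Further, $g_n(t)=\pi_ne^{n-t}(n/s)^{8n}$ and $\int_s^tM(u)\,du/u=9(n-s)$. Combining these,
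\begin{equation}\label{eq:master}
 \ln\frac{f(t)}{g_n(t)}\ \le\ -8\D(n\|s)+\ln\frac{\pi_s}{\pi_n}+\int_s^t\frac{\mu(u)-M(u)}u\,du .
\end{equation}
We now choose $s$ so that the last two terms have a non-positive sum.

Let $q=\sqrt{ks^*}$ and $\Delta=14q$. We may assume $\Delta\le s^*$. Otherwise the upper tail considered below is empty, because $N\le2s^*$, and so is the range considered for the lower tail. Hence $1\le k\le q/14$.

\emph{Long sequences.} Let $z\ge s^*+\Delta$, and take $n=\lceil z\rceil$, $s=\lfloor s^*+\Delta\rfloor$. Then $s\le n\le t$, $s\le2s^*$, and $s-s^*\ge13.9q$. By Lemma \ref{le:T},
\[
 T(s)\le s^*(s/s^*)^{1/9}\le s-\tfrac89(s-s^*)\le s-12q .
\]
For $u\ge s$ let $\beta=(u/s)^{1/9}\ge1$. Then $T(u)\le\beta T(s)$ and $M(u)=\beta s$. So Proposition \ref{prop:mean} gives
\[
 \mu(u)+\sqrt{M(u)}\ \le\ \beta\bigl(s-12q+8\sqrt{ks}+3k\bigr)\ \le\ M(u),
\]
because $8\sqrt2+3/14<12$. At $u=t$ this is the hypothesis of part 1 of Lemma \ref{le:transfer}. It also shows that $\mu-M\le-1$ on $[s,t]$, so the integral in (\ref{eq:master}) is at most $-9\ln(n/s)$. Since $\pi_s/\pi_n\le n/s$, we get $\PP(N\ge z)\le e^{-8\D(n\|s)}$.

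\emph{Short sequences.} Let $(1-\gamma/20)s^*\le z\le s^*-\Delta$, and take $n=\lfloor z\rfloor$, $s=\lceil s^*-\Delta\rceil$. Then $t\le n\le s$ and $s^*-s\ge13.9q$. The existence of such a $z$ forces $\gamma s^*\ge20\Delta>380$, so
\[
 n\ge(1-\gamma/19)s^*\ge s^*e^{-\gamma/18},\qquad t\ge s^*e^{-\gamma/2}.
\]
For $u\in[t,s]$ we have $M(u)\ge n\ge\frac{18}{19}s^*$, and Lemma \ref{le:T} gives
\[
 s^*\ \ge\ T(u)\ \ge\ M(u)(s^*/s)^{8/9}\ \ge\ M(u)\Bigl(1+\frac89\cdot\frac{s^*-s}{s^*}\Bigr)\ \ge\ M(u)+11q .
\]
By Proposition \ref{prop:mean}, $\mu(u)\ge M(u)+3q\ge M(u)+\sqrt n+1$. So part 2 of Lemma \ref{le:transfer} applies. The integral in (\ref{eq:master}) is non-positive, as it runs from $s$ down to $t$, and $\pi_s\le\pi_n$. Hence $\PP(N\le z)\le e^{-8\D(n\|s)}$.

Finally, $\D$ decreases when its arguments move towards each other. We have proved our main result.

\begin{theorem}\label{th:tail}
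In any problem with $k$ constraints and overlap at most two, let $\Delta=14\sqrt{ks^*}$. Then
\begin{align*}
 \PP(N\ge z)&\le e^{-8\D(z\|s^*+\Delta)} &&\text{for all } z\ge s^*+\Delta,\\
 \PP(N\le z)&\le e^{-8\D(z\|s^*-\Delta)} &&\text{for } (1-\gamma/20)s^*\le z\le s^*-\Delta .
\end{align*}
\end{theorem}

The right-hand sides are the Chernoff bounds for the average of eight independent Poisson variables with mean $s^*\pm\Delta$.

\subsection{The concentration threshold}\label{sec:scale}

Take $z=(1\pm\vartheta)s^*$ and use $\D(z\|s)\ge(z-s)^2/(2\max(z,s))$. For $14\sqrt{k/s^*}\le\vartheta\le\gamma/20$ this gives
\[
 \PP\bigl(|N-s^*|\ge\vartheta s^*\bigr)\ \le\ 2\exp\Bigl(-\frac4{1+\vartheta}\bigl(\vartheta\sqrt{s^*}-14\sqrt k\bigr)^2\Bigr),
\]
which completes the proof of \emph{TC}. Multiplying the data by $c$ multiplies $x^*$ by $c$, since $G$ is homogeneous, and leaves $k$ and $\gamma$ unchanged. Therefore:

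\begin{theorem}\label{th:scale}
Consider a problem with overlap at most two, and let $0<\vartheta\le\gamma/20$, $0<\varepsilon<1$. If all $a_v,b_v$ are multiplied by an integer
\[
 c\ \ge\ \hat c\ \triangleq\ \frac{\bigl(14\sqrt k+\frac12\sqrt{(1+\vartheta)\ln(2/\varepsilon)}\bigr)^2}{\vartheta^2s^*},
\]
then at most a fraction $\varepsilon$ of the sequences that satisfy the scaled constraints exactly have $|N-cs^*|\ge\vartheta cs^*$.
\end{theorem}

\subsection{Examples}\label{sec:ex}

The first three examples concern the exponent, the margin, and the range in Theorem \ref{th:tail}. To identify $x^*$ in the first two, note that a positive $x\in\C$ satisfying (\ref{eq:kkt}) with $t=|x|$ satisfies the Lagrange conditions for the concave function $G$, and so equals $x^*$.

\begin{example}\label{ex:eight}
\emph{The constant 8 cannot be increased.} Take one red bin, one blue bin, and three green bins with total $\nu_g$. Impose $\nu_r+\nu_g=\nu_g+\nu_b=2h$. The multipliers $y_1=y_2=1/3$ give $x_r^*=x_b^*=h$ and $s^*=3h$. The number of sequences of length $2h+j$, for $0\le j\le 2h$, is
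\[
 W_j=\frac{(2h+j)!\,3^{2h-j}}{j!^2\,(2h-j)!},\qquad\text{with}\qquad
 \frac{W_{j+1}}{W_j}=\frac{(2h+j+1)(2h-j)}{3(j+1)^2}.
\]
The ratio decreases in $j$ and crosses 1 at $j=h+O(1)$. Setting $j=h(1+3u)$, we find for fixed small $\vartheta$ that
\[
 \lim_{h\to\infty}\frac{\ln\PP(N\ge(1+\vartheta)s^*)}{s^*}
 =\int_0^\vartheta\ln\frac{(1+u)(1-3u)}{(1+3u)^2}\,du=-4\vartheta^2+O(\vartheta^3).
\]
The lower tail has the same expansion. So does $-8\D(1\pm\vartheta\|1)$, the limit given by Theorem \ref{th:tail}.
\end{example}

\begin{example}\label{ex:margin}
\emph{A margin of order $\sqrt{ks^*}$ is necessary.} Let $K,L$ be positive integers and $h=12L^2$. Take $K$ disjoint copies of Example \ref{ex:eight}, each now with $3K$ green bins and the extra constraint $\nu_r\le h$. The overlap is two and $k=3K$. Multipliers $1/(3K)$ on the equalities and 1 on the inequalities give $x_r^*=h$ in every copy, and $s^*=3Kh$.

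Let $z_l=h-\nu_r\ge0$ in copy $l$. Then $N=s^*-\sum_lz_l$, and the number of sequences with given $z_1,\dots,z_K$ is
\[
 N!\,\prod_l\frac{(3K)^{h+z_l}}{(h-z_l)!^2\,(h+z_l)!}.
\]
Since $N\le3Kh$, raising one $z_l\le2L-2$ by 1 multiplies this number by
\[
 \frac{3K}N\cdot\frac{(h-z_l)^2}{h+z_l+1}\ \ge\ 1-\frac{3z_l+1}h\ \ge\ 1-\frac1{2L}.
\]
So raising a $z_l<L$ by $L$ loses at most a factor of 2. Whatever the other copies contain, $z_l\ge L$ thus has probability at least $1/3$. Hence $(s^*-N)/L$ stochastically dominates a binomial variable with parameters $K$ and $1/3$. As $KL/4\ge\sqrt{ks^*}/42$, Hoeffding's inequality gives
\[
 \PP\bigl(N\le s^*-\sqrt{ks^*}/42\bigr)\ \ge\ 1-e^{-K/72}.
\]
In particular, the order $k/\vartheta^2$ of the size required in \emph{TC} cannot be lowered.
\end{example}

\begin{example}
\emph{The lower tail needs a range proportional to $\gamma$.} Under $\nu_1\le b$, $\nu_2=j$, with $j\le b$, we have $s^*=b+j$ and $\gamma=j/s^*$. There are $\binom nj$ sequences of length $n$, so
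\[
 \PP\bigl(N\le(1-\gamma)s^*\bigr)=\binom{b+1}{j+1}\Big/\binom{b+j+1}{j+1}\ \ge\ (1-j/b)^{j+1}.
\]
For small fixed $\gamma$ and large $s^*$ the right side is $e^{-(1+O(\gamma))\gamma^2s^*}$. So $\gamma/20$ cannot be replaced by $\gamma$ in Theorem \ref{th:tail}.
\end{example}

\begin{example}\label{ex:vector}
\emph{The count vector can be far from $x^*$ when $s^*$ is of order $k^2$.} Take $K$ triangles whose edges are bins, add a link bin at one vertex of each, and require the sum at every vertex to be 1. Add bins with counts $p_1,\dots,p_{2K}$. Require $p_l+p_{l+1}=K$ for $l<2K$, and require $p_1$ and the links to sum to $K$. The overlap is two and $k=5K$.

Parity forces every link to hold one ball. So there is a single admissible vector, and in it $p=(0,K,0,K,\dots)$. By symmetry, the links in $x^*$ share a value $u\in[0,1]$, and there $p=(K(1-u),Ku,\dots)$. As a function of $u$,
\[
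 G=\text{const}-K^2\bigl(u\ln u+(1-u)\ln(1-u)\bigr)+O(K\ln K),
\]
so $u\to1/2$ as $K\to\infty$. Thus $s^*\sim K^2=k^2/25$, while $\|\nu-x^*\|_1\sim s^*$.
\end{example}

\section{Three constraints per bin}\label{sec:three}

With overlap three, one ball can determine the placement of exponentially many others. Fix $J\ge2$ and let $n=2^J-1$. For $0\le j<J$ take two bins with counts $r_j,r_j'$, and a group of $2^{e_j}$ bins with total $c_j$. Impose
\[
 r_j+c_j=2^j,\qquad r_j'+c_j=2^j,\qquad r_j+r_j'+c_{j+1}=2^{j+1},
\]
the last for $j<J-1$. These force $c_{j+1}=2c_j$ and $c_0\in\{0,1\}$. Let $\Pi=\prod_j(2^j)!$. If $c_0=0$, then $N=2n$ and there are $(2n)!/\Pi^2$ sequences. If $c_0=1$, then $N=n$ and there are $2^{\sum_je_j2^j}n!/\Pi$.

The ratio of these two numbers is $B/2^{\sum_je_j2^j}$, where
\[
 1\ \le\ B\triangleq\binom{2n}n\frac{n!}\Pi=\binom{2n}n\prod_j\binom{2^{j+1}-1}{2^j}\ \le\ 16^n .
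\]
Write $\lfloor\log_2B\rfloor$ as a sum of four integers in $[0,n]$, and let $e_j\le4$ be the sum of their $j$th binary digits. The ratio then lies in $[1,2)$. Every point of $\C$ has its sum in $[n,2n]$ and its elements at most $(n+1)/2$. This proves:

\begin{theorem}\label{th:three}
For each $J\ge2$ there is a problem with overlap three, $k=3J-1$, and $m\le18J$, in which, with $n=2^J-1$,
\[
 \PP(N=n)\ge\tfrac13,\qquad\PP(N=2n)\ge\tfrac13,
\]
although $R\ge(n-1)/2$, $s^*\ge n$, and $\gamma\ge1/3$.
\end{theorem}

So no change of the numerical constants makes Theorems \ref{th:var}, \ref{th:tail}, or \ref{th:scale} true for overlap three.

\section{Conclusion}

When each bin lies in at most two sum constraints and no bin dominates, the constraints determine the number of balls up to fluctuations of the order of its square root. The {\maxgent} sum locates that number to within $O(\sqrt{ks^*})$. Neither fact needs a tolerance on the constraints or a bound on the number of bins, and both fail for overlap three. The exponent 8 is optimal; we have not tried to optimize the constants 6, 14, and 20.

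\appendix
\section{Proofs}

\subsubsection*{Proof of Lemma \ref{le:sens}}

First let each bin hold at most one ball, and give $\nu\in\{0,1\}^m$ the weight $\lambda^{|\nu|}\prod_vw_v(d_v(\nu))$. Here $\lambda>0$, and each $w_v:\mathbb Z\to(0,\infty)$ is log-concave. Let $\mu(w)$ be the mean total, and let $D_v$ replace $w_v(\cdot)$ by $w_v(\cdot+1)$. We claim that
\begin{equation}\label{eq:cg}
 0\le\mu(w)-\mu(D_vw)\le1 .
\end{equation}
Following \cite{CG}, we use induction on the number of bins. If $S_v$ is empty, the two laws coincide. Otherwise, the density of the second law with respect to the first is a non-increasing function of $d_v$, so the mean of $d_v$ does not rise. Hence some $i\in S_v$ has occupation probabilities $p\ge p'$ under $w$ and $D_vw$ respectively.

Let $u$ be the other constraint containing $i$; if there is none, read $D_u$ as the identity. Write $\tilde\mu$ for mean totals with bin $i$ deleted. Conditioning on $\nu_i$,
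\begin{align*}
 \mu(w)-\mu(D_vw)={}&(1-p)\,[\tilde\mu(w)-\tilde\mu(D_vw)]
 +p'\,[\tilde\mu(D_uD_vw)-\tilde\mu(D_uD_v^2w)]\\
 &+(p-p')\,[1+\tilde\mu(D_uD_vw)-\tilde\mu(D_vw)] .
\end{align*}
Each bracket lies in $[0,1]$ by induction, and the coefficients are non-negative and sum to 1. This proves (\ref{eq:cg}).

The conditional mean of $N$ given $d_v=d$ does not depend on $w_v$. Taking $w_v(j)=\eta^{|j-d|}$ in (\ref{eq:cg}) and letting $\eta\to0$ shows that it is non-decreasing in $d$. Therefore multiplying one $w_v$ by a positive non-increasing function cannot raise $\mu(w)$.

Now let $w_v^I(j)=\eta^{(a_v-j)_++(j-b_v)_+}$ with $0<\eta<1$, and let $h_v=\max(a_v'-a_v,b_v'-b_v,0)$. Let $I''$ be $I'$ with its $v$th interval moved down by $h_v$. By (\ref{eq:cg}), $\mu(w^{I'})\le\mu(w^{I''})+\sum_vh_v$. No endpoint of $I''$ exceeds the corresponding endpoint of $I$, so each $w_v^{I''}/w_v^I$ is non-increasing. Changing one constraint at a time gives $\mu(w^{I''})\le\mu(w^I)$.

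Apply this with each original bin replaced by $L$ copies and with $\lambda=t/L$. For large $L$ both $I$ and $I'$ remain feasible, so letting $\eta\to0$ enforces the constraints exactly. Then let $L\to\infty$. The sums involved are over fixed finite sets of count vectors, and $\binom L{\nu_i}(t/L)^{\nu_i}\to t^{\nu_i}/\nu_i!$. The lemma follows.

\subsubsection*{Proof of Proposition \ref{prop:curv}}

By adding redundant bounds on single bins we may assume that each bin lies in exactly two constraints. Bins with $\chi_i\equiv0$ contribute nothing, and are omitted from the sums below.

Let $I^i$ be $I$ with the two intervals of bin $i$ moved down by 1, and put $\mu_i=\mu_{I^i}$. Removing a ball from bin $i$ shows that
\begin{equation}\label{eq:palm}
 \chi_i=Z_{I^i}/Z,\qquad \E_t[\nu_iN]=t\chi_i(1+\mu_i).
\end{equation}
Thus $-t\chi_i'=\chi_i(\mu-\mu_i)$, which is non-negative by Lemma \ref{le:sens}.

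Let $p_v=\PP_t(d_v=b_v)$. For $v$ with $\E_td_v>0$, let $\bar\mu_v$ be the average of $\mu_i$ over $i\in S_v$ with weights $\chi_i$. If $p_v<1$, compare $I^i$ with the family obtained from $I$ by lowering $b_v$ by 1. Lemma \ref{le:sens} gives
\[
 \bar\mu_v\le\E_t[N\mid d_v<b_v].
\]
If $p_v>0$, the same lemma shows that $\E_t[N\mid d_v=j]$ is largest at $j=b_v$. So by (\ref{eq:palm}),
\[
 \bar\mu_v=\frac{\E_t[d_vN]}{\E_td_v}-1\ \le\ \E_t[N\mid d_v=b_v]-1 .
\]
Averaging these bounds with weights $1-p_v$ and $p_v$ gives $\bar\mu_v\le\mu-p_v$. Hence
\[
 -2t\rho'=\sum_v\sum_{i\in S_v}\chi_i(\mu-\mu_i)\ \ge\ \sum_i\chi_i\sum_{v:\,i\in S_v}p_v .
\]
Finally, let $u,v$ be the constraints containing $i$. Every admissible vector with $d_u<b_u$ and $d_v<b_v$ is admissible for $I^i$. So $\chi_i\ge1-p_u-p_v$, and therefore $p_u+p_v\ge(1-\chi_i)_+$. Log-concavity of $f$ follows from (\ref{eq:f}).

\subsubsection*{Proof of Lemma \ref{le:T}}

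Let $t<\tilde t$, with minimizers $x,\tilde x$ and totals $T,\tilde T$. Optimality gives $\sum_i(\tilde x_i-x_i)\ln(x_i/t)\ge0$ and $\sum_i(x_i-\tilde x_i)\ln(\tilde x_i/\tilde t)\ge0$. Add these, and use $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$ and the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:vi}
 \frac{2\|\tilde x-x\|_1^2}{T+\tilde T}\ \le\ \sum_i(\tilde x_i-x_i)\ln\frac{\tilde x_i}{x_i}\ \le\ (\tilde T-T)\ln\frac{\tilde t}t .
\end{equation}
Consequently
\begin{equation}\label{eq:lip}
 0\le\tilde T-T\le\|\tilde x-x\|_1\le\tilde T\ln(\tilde t/t).
\end{equation}
So $T$ is non-decreasing and locally Lipschitz, and $T(t)/t$ is non-increasing.

We claim that $x_i(t)<t$ for all $i$ when $t\ge s^*e^{-\gamma/2}$. For $t\ge s^*$ we have $x_i(t)<T(t)\le t$, since $m\ge2$ and $x(t)>0$. For $t=s^*e^{-z}$ with $0<z\le\gamma/2$, (\ref{eq:lip}) gives $x_i(t)\le(1-\gamma+z)s^*\le(1-z)s^*<t$.

For such $t$, let $e_i$ be the number of constraints containing $i$ with $y_v<1$. By the claim and (\ref{eq:kkt}), $e_i\in\{1,2\}$. These constraints are at their upper bounds, so
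\[
 \sum_ie_i\tilde x_i\le\sum_ie_ix_i\qquad\text{for every }\tilde x\in\C .
\]
At $t=s^*$ this gives $|\tilde x|\le2s^*$. For $\tilde x=x(\tilde t)$, since $|3-2e_i|=1$, it gives
\[
 \|\tilde x-x\|_1\ \ge\ \sum_i(3-2e_i)(\tilde x_i-x_i)\ \ge\ 3(\tilde T-T).
\]
Substituting in (\ref{eq:vi}), $9(\tilde T-T)\le\tilde T\ln(\tilde t/t)$. So $d\ln T/d\ln t\le1/9$ almost everywhere in the stated range.

\subsubsection*{Proof of Proposition \ref{prop:mean}}

Fix $t$, and write $x=x(t)$, $T=T(t)$, $\alpha_v=d_v(x)$. Note that $\sum_v\alpha_v\le2T$. Let $\zeta=\sqrt{k/T}$, and define $h$ by $e^{2h}=1+\zeta$. Then $1/h\le1+2/\zeta$. With $y_v$ as in (\ref{eq:kkt}), define a law on $\mathbb N^m\times\mathbb Z^k$ by
\[
 Q(\nu,\xi)\ \propto\ \frac{t^{|\nu|}}{\nu!}\prod_vy_v^{\xi_v}e^{-h|\xi_v|}\,\mathbf1[a_v\le d_v(\nu)-\xi_v\le b_v].
\]
Put $\omega_v(j)=y_v^{-j}\mathbf1[a_v\le j\le b_v]$. By (\ref{eq:kkt}), the marginal weight of $\nu$ is
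\[
 \prod_i\frac{x_i^{\nu_i}}{\nu_i!}\ \prod_v\psi_v(d_v(\nu)),\qquad \psi_v(d)\triangleq\sum_j\omega_v(j)e^{-h|d-j|}.
\]
The $\psi_v$ are bounded, so $Q$ is well defined and all its moments are finite. Given $\xi$, the law of $\nu$ is $\PP_t$ for the translated intervals. Therefore Lemma \ref{le:sens} gives
\begin{equation}\label{eq:undo}
 |\mu(t)-\E_QN|\le\sum_v\E_Q|\xi_v| .
\end{equation}

\emph{The counts.} We have $e^{-h}\le\psi_v(d+1)/\psi_v(d)\le e^h$. Hence
\[
 \kappa_i(\nu)\triangleq\prod_{v:\,i\in S_v}\frac{\psi_v(d_v+1)}{\psi_v(d_v)}
\]
satisfies $|\kappa_i-1|\le\zeta$. Shifting the summation index by the $i$th unit vector $\mathbf e_i$ gives, for any polynomial $F$,
\begin{equation}\label{eq:stein}
 \E_Q[\nu_iF(\nu)]=x_i\,\E_Q[\kappa_i(\nu)F(\nu+\mathbf e_i)] .
\end{equation}
With $F=1$ this yields $|\E_QN-T|\le\zeta T$.

Next let $\Lambda_v=\sum_{i\in S_v}x_i\kappa_i$, so that $|\Lambda_v-\alpha_v|\le\zeta\alpha_v$. Take $F=d_v-\alpha_v$ and sum over $i\in S_v$:
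\[
 \sigma_v^2\triangleq\E_Q(d_v-\alpha_v)^2=\E_Q[(\Lambda_v-\alpha_v)(d_v-\alpha_v)]+\E_Q\Lambda_v\ \le\ \zeta\alpha_v\sigma_v+(1+\zeta)\alpha_v .
\]
Thus $\sigma_v\le\zeta\alpha_v+\sqrt{(1+\zeta)\alpha_v}$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:deg}
 \sum_v\E_Q|d_v-\alpha_v|\ \le\ 2\zeta T+\sqrt{2(1+\zeta)kT}.
\end{equation}

\emph{The translations.} Given $\nu$, the weight of $\xi_v$ is $\omega_v(d_v-\xi_v)e^{-h|\xi_v|}$. By (\ref{eq:kkt}) and the integrality of $a_v,b_v$, the sequence $\omega_v$ is non-decreasing up to $\lceil\alpha_v\rceil$ and non-increasing from $\lfloor\alpha_v\rfloor$ on. So for every integer $l\ge\max(1,\lfloor|d_v-\alpha_v|\rfloor)$,
\[
 Q(|\xi_v|=l+1\mid\nu)\le e^{-h}\,Q(|\xi_v|=l\mid\nu).
\]
Summing the geometric tail,
\[
 \E_Q\bigl[|\xi_v|\bigm|\nu\bigr]\ \le\ |d_v-\alpha_v|+1+1/h\ \le\ |d_v-\alpha_v|+2+2/\zeta .
\]
Combining this with (\ref{eq:undo}), (\ref{eq:deg}), and $\sqrt{1+\zeta}\le1+\zeta/2$,
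\begin{align*}
 |\mu(t)-T|&\le3\zeta T+(1+\zeta/2)\sqrt{2kT}+2k+2k/\zeta\\
 &=(5+\sqrt2)\sqrt{kT}+(2+1/\sqrt2)\,k ,
\end{align*}
which implies the stated bound.

\subsubsection*{Proof of Lemma \ref{le:transfer}}

Let $X$ be a Poisson variable with mean $t$. Then $\PP(\tau\ge t\mid N=j)=\PP(X\le j)$, and
\begin{equation}\label{eq:pois}
 \E[t-X;\,X\le n]=\E[X-t;\,X>n]=t\,g_n(t).
\end{equation}

1. Condition on $X\le n$ and let $Y=n-X$. The identity $j\PP(X=j)=t\PP(X=j-1)$ gives $\E[(n-Y)(Y+1)]=t\,\E Y\ge n\,\E Y$. So $\E Y^2\le n$ and $\E Y\le\sqrt n$. By (\ref{eq:pois}),
\[
 \PP(X\le n)=\frac{t\,g_n(t)}{t-n+\E Y}\ \ge\ \frac{t\,g_n(t)}{t-\mu(t)}.
\]
Since $\rho$ is non-increasing and $\rho(t)<1$, (\ref{eq:f}) gives $\PP(\tau\ge t)\le tf(t)/(t-\mu(t))$. The claim follows from $\PP(N\ge n)\,\PP(X\le n)\le\PP(\tau\ge t)$.

2. Condition on $X>n$ and let $Y=X-n$. Now $\E[(n+Y)(Y-1)]=t\,\E Y\le n\,\E Y$. So $\E Y^2-\E Y\le n$ and $\E Y\le\sqrt n+1$. By (\ref{eq:pois}),
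\[
 \PP(X>n)=\frac{t\,g_n(t)}{n-t+\E Y}\ \ge\ \frac{t\,g_n(t)}{\mu(t)-t}.
\]
Since $\rho\ge\rho(t)>1$ on $(0,t]$, (\ref{eq:f}) gives $\PP(\tau\le t)\le tf(t)/(\mu(t)-t)$. The claim follows from $\PP(N\le n)\,\PP(X>n)\le\PP(\tau\le t)$.

\end{document}
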